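\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dS}{\mathbf{d}}
\newcommand{\rS}{\mathbf{r}}
\newcommand{\mon}{\mathbf{m}}

\title{\Large\bf Dissipative Feedback Switching without Invariance:\\
Undecidability of Quantum Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a subspace of a monitored quantum system can be stabilized by switching among given Lindblad generators, each with finitely many noise operators. We prove that the question is undecidable, already in a fixed (large) dimension and for two rational generators, one of which leaves the target invariant. No algorithm can distinguish two extreme cases. In the first, open-loop switching with a fixed dwell time is exponentially stabilizing almost surely. In the second, from some initial state, no feedback, fast switching or gain modulation ever raises the fidelity above a prescribed small constant. For pure targets with three generators and no measurement, stabilizability is $\Pi^0_2$-hard, and the best convergence can be slower than any given computable rate. Hence no finitely verifiable Lyapunov condition is both necessary and sufficient. One stability notion is an exception. If some convex combination of the generators leaves the target invariant, exponential stabilizability in mean, with a prefactor linear in the initial distance, is equivalent to an algebraic condition that can be checked in polynomial time. With any smaller positive power of the initial distance, the problem is undecidable.
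\end{abstract}

\section{Introduction}

A quantum system can be driven to a prescribed state or subspace by engineering its environment~\cite{TV08,TV09}, or by monitoring it and feeding the record back to its Hamiltonian~\cite{MvH,TNA,FT}; see~\cite{LZGD} for a recent survey. Switching among dissipative generators brings the two resources together. It was developed for the average dynamics in~\cite{ST} and for quantum trajectories in~\cite{GT}.

Liang, Grigoletto and Ticozzi~\cite{LGT} study the general problem of finding a stabilizing non-Zeno switching law for a given target and a given finite family of generators. When all generators leave the target invariant and a linear control Lyapunov function exists, they prove \emph{global exponential stability} (GES). Without invariance, they modulate the gains and obtain \emph{global asymptotic stability} (GAS) under a strict descent assumption. These conditions are sufficient, and they leave two questions open. Which families are stabilizable once invariance is dropped? When can exponential convergence be retained?

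This paper makes three contributions. Throughout, a generator may have finitely many noise operators, as in~\cite{ST}. (The model of~\cite{LGT} displays one, besides the measurement operator.)

\smallskip\noindent
(i) We characterize GES in mean, assuming that some convex combination of the generators leaves the target invariant. It is achievable exactly when the combinations with this property have no common invariant subspace orthogonal to the target. The test takes polynomial time, and neither feedback nor modulation is needed (Theorem~\ref{Thm:Mean}).

\smallskip\noindent
(ii) Our main result is that the other three global notions of~\cite{LGT}, namely GAS in mean, almost sure GAS and almost sure GES, lead to undecidable problems. This holds in a fixed dimension, with two generators of which only one violates invariance. It persists under the promise that either a fixed-dwell-time open-loop law converges exponentially, or every feedback law fails to reach even a small fidelity from some initial state (Theorem~\ref{Thm:Main} and Corollary~\ref{Cor:Main}).

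\smallskip\noindent
(iii) For pure targets, with three generators and no measurement, stabilizability is $\Pi^0_2$-hard in a fixed dimension. Thus every sufficient condition that can be confirmed by a finite computation misses some stabilizable systems. Moreover, a stabilizable system may force all laws to converge more slowly than any prescribed computable rate (Theorem~\ref{Thm:Pure}).

\smallskip
Several undecidability results are related to ours. In discrete time, they cover the value of probabilistic automata~\cite{MHC,GO,CSV}, reachability for quantum decision processes~\cite{BBA,YY}, and stabilizability of switched linear systems~\cite{JM}. Bondar and Pechen~\cite{BP} encode Diophantine equations in finite sequences of quantum operations. In continuous time, membership in matrix-exponential semigroups~\cite{OPSW} and uniform stability under arbitrary switching~\cite{SLL} are undecidable. For a single Lindblad generator, rapid mixing is undecidable over systems of unbounded size~\cite{DCST}. On the positive side, Wang and Liu~\cite{WL} show, for a class of algebraic inputs, that the existence of a \emph{time-independent} stabilizing generator in a given cone is decidable.

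These results do not settle the switching problem. The quantum analogue of a switched linear system is the case of a common invariant target, and that case is easy (Remark~\ref{Rem:Inv}). Also, our controller need not execute a discrete program faithfully. It may interrupt an operation, mix generators or wait for a favourable measurement record, and it only has to succeed asymptotically. We therefore need a quantitative estimate showing that any deviation from the program causes leakage that outweighs its benefit. At the same time, the correct program must cause exactly no leakage in a finite period, so that convergence is exponential. We borrow two ideas: using rotations to single out integer durations~\cite{OPSW}, and restarting a computation until one of two rare outcomes occurs, a device of Freivalds used in~\cite{MHC}.

\begin{table}[ht]
\centering\small
\caption{Deciding whether a stabilizing law exists}
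\label{table}
\begin{tabular}{p{42mm}||p{31mm}|p{37mm}}
{\bf Target invariant for} & {\bf GES in mean} & {\bf GAS, or GES a.s.}\\
\hline\hline
all generators & polynomial time\newline Theorem~\ref{Thm:Mean} & polynomial time\newline Remark~\ref{Rem:Inv}\\
\hline
some convex combination & polynomial time\newline Theorem~\ref{Thm:Mean} & undecidable\newline Corollary~\ref{Cor:Main}\\
\hline
\end{tabular}
\end{table}

Table~\ref{table} summarizes the classification. Section~\ref{Sec:Setting} fixes the model and recalls the results we use. Section~\ref{Sec:Mean} treats GES in mean. Section~\ref{Sec:Machine} encodes polynomials in two generators, and Section~\ref{Sec:Undec} derives the undecidability theorems. Section~\ref{Sec:Examples} applies the criterion to two examples.

\textit{Notations:} $\mathcal{B}(\HH)$ and $\mathcal{S}(\HH)$ are the operators and the density matrices on a finite-dimensional Hilbert space $\HH$. For a subspace $\HH'$, we identify $\mathcal{B}(\HH')$ with the operators on $\HH$ supported in $\HH'$. The identity is $\Id$, the imaginary unit is $\ii$, and $\mathcal{D}_L(\rho):=L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $|v|:=\sum_kv_k$ for $v\in\mathbb{R}^m_{\geq0}$.

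\section{System description and problem setting}
\label{Sec:Setting}

\subsection{Switched stochastic master equations}
We are given a measurement operator $C$ and generators
\[
\LL_k(\rho)=-\ii[H_k,\rho]+\textstyle\sum_j\mathcal{D}_{L_{k,j}}(\rho)+\mathcal{D}_C(\rho),\qquad k=1,\dots,m .
\]
With $\LL_v:=\sum_kv_k\LL_k$, the conditional state obeys
\begin{equation}
d\rho=\LL_{v(t)}(\rho)\,dt+w(t)\big(C\rho+\rho C^*-\Tr((C+C^*)\rho)\rho\big)dW,
\label{Eq:SME}
\end{equation}
where $W$ is a Wiener process. We set $\hat\rho(t):=\mathbb{E}\rho(t)$.

An \emph{admissible law} assigns to each initial state $\rho_0$ a solution of~\eqref{Eq:SME}, on some filtered probability space, with progressively measurable controls satisfying
\[
v\in\mathbb{R}^m_{\geq0},\qquad w^2\leq|v|\leq1 .
\]
This allows feedback with arbitrary memory, randomization, convex mixing and modulated gains. The first inequality says that the detection efficiency is at most one. Any other finite bound on $|v|$ reduces to this one by a change of time unit.

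An \emph{open-loop switching law} is the special case in which $w=\sqrt\eta$ for a fixed efficiency $\eta\in(0,1]$, and $v$ is deterministic, takes values among the coordinate vectors, and switches finitely often in bounded time. Like the average-based laws of~\cite{LGT}, it may depend on $\rho_0$. When $v$ is the $k$-th coordinate vector we say that \emph{mode $k$} is active.

\subsection{Invariant and stable subspaces}
Let $\HH=\HH_S\oplus\HH_R$, where $\HH_S$ is the target, and let $\Pi_S,\Pi_R\neq0$ be the orthogonal projections. Put
\[
\dS(\rho):=\|\rho-\Pi_S\rho\Pi_S\|_1\leq2,\qquad \rS(\rho):=\Tr(\Pi_R\rho).
\]
Compression to $\HH_R$ and the Cauchy--Schwarz inequality give
\begin{equation}
\rS(\rho)\leq\dS(\rho)\leq3\sqrt{\rS(\rho)} .
\label{Eq:Dist}
\end{equation}
A subspace $\HH'$ is \emph{invariant} for a generator $\LL$ if $\LL$ maps $\mathcal{B}(\HH')$ into itself. We use the stability notions of~\cite{LGT}.

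\begin{definition}
Under a given law, $\HH_S$ is called
\begin{enumerate}
\item \emph{GES in mean} if there are $c,\lambda>0$ with $\dS(\hat\rho(t))\leq c\,\dS(\rho_0)e^{-\lambda t}$ for all $t$ and $\rho_0$;
\item \emph{GES almost surely} if $\limsup_{t\to\infty}\frac1t\log\dS(\rho(t))<0$ a.s., for all $\rho_0$;
\item \emph{GAS in mean} if there is a class-$\mathcal{K}$ function $\alpha$ such that, for all $\rho_0$, $\sup_t\dS(\hat\rho(t))\leq\alpha(\dS(\rho_0))$ and $\dS(\hat\rho(t))\to0$;
\item \emph{GAS almost surely} if $\dS(\rho(t))\to0$ a.s.\ for all $\rho_0$, and for each $\epsilon>0$ there is a class-$\mathcal{K}$ function $\alpha$ with $\mathbb{P}\big(\sup_t\dS(\rho(t))\leq\alpha(\dS(\rho_0))\big)\geq1-\epsilon$ for all $\rho_0$.
\end{enumerate}
\end{definition}

In every system below some convex combination of the generators leaves $\HH_S$ invariant, and we apply it whenever $\dS(\rho_0)=0$. Switching laws are therefore specified only for $\dS(\rho_0)>0$. A system is \emph{rational} if $H_k,L_{k,j},C$ and $\Pi_S$ have entries in $\mathbb{Q}(\ii)$.

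\smallskip\noindent
\textbf{Switching stabilizability problem:} Given a rational system and one of the four notions above, decide whether some admissible law achieves it.

\subsection{Known results}
Set $G_k:=-\ii H_k-\frac12\big(\sum_jL_{k,j}^*L_{k,j}+C^*C\big)$ and $G_v:=\sum_kv_kG_k$.

\begin{theorem}[\cite{TV08}]
\label{Thm:TV}
Let $v\in\mathbb{R}^m_{\geq0}\setminus\{0\}$. A subspace is invariant for $\LL_v$ if and only if it is mapped into itself by $G_v$, by $C$, and by all $L_{k,j}$ with $v_k>0$.
\end{theorem}

Let $(\mathsf{W}_e)_{e\in\mathbb{N}}$ be the standard enumeration of the computably enumerable subsets of $\mathbb{N}^2$. It is undecidable whether $\mathsf{W}_e$ is empty. The set of $e$ for which the first projection of $\mathsf{W}_e$ is infinite is $\Pi^0_2$-complete; in particular, neither this set nor its complement is computably enumerable~\cite{Soare}. We use the Davis--Putnam--Robinson--Matiyasevich theorem in its universal form, with integer unknowns obtained from the four-square theorem.

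\begin{theorem}[\cite{Mat}]
\label{Thm:DPRM}
There are $\nu$ and $U\in\mathbb{Z}[e,n_1,\dots,n_\nu]$ such that, for all $e\in\mathbb{N}$,
\[
\mathsf{W}_e=\{(n_1,n_2)\,|\;n\in\mathbb{Z}^\nu,\ U(e,n)=0\}.
\]
\end{theorem}

\section{Exponential stabilization in mean}
\label{Sec:Mean}
Let $\Gamma$ be the set of $v\in\mathbb{R}^m_{\geq0}$ such that $\HH_S$ is invariant for $\LL_v$. By Theorem~\ref{Thm:TV} it is a polyhedral cone. In this section we assume:
\begin{description}
\item[\textbf{A0}:] $\Gamma\neq\{0\}$.
\end{description}
We call \emph{trap} a nonzero subspace of $\HH_R$ that is invariant for every $\LL_v$ with $v\in\Gamma$.

\begin{theorem}
\label{Thm:Mean}
Under \emph{\textbf{A0}}, the following are equivalent:
\begin{enumerate}
\item[(a)] some admissible law makes $\HH_S$ GES in mean;
\item[(b)] there is no trap;
\item[(c)] some open-loop switching law (possibly without a positive dwell time) makes $\HH_S$ GES in mean.
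\end{enumerate}
For rational systems, \emph{\textbf{A0}} and (b) can be decided in polynomial time.
\end{theorem}
\emph{Proof.} Clearly (c) implies (a).

\emph{(a) implies (b).} Suppose that $\HH_T$ is a trap. Let $\xi$ be a state supported in $\HH_T$, let $\varsigma:=\Pi_S/\dim\HH_S$, and take $\rho_0=(1-\varepsilon)\varsigma+\varepsilon\xi$ with $0<\varepsilon\leq\frac12$. By (a),
\begin{equation}
\mathbb{E}\,\rS(\rho(t))\leq c\,\varepsilon e^{-\lambda t}.
\label{Eq:Hyp}
\end{equation}
Fix $T>0$. Lemma~\ref{Lem:Path} gives $\rho(t)=\Psi_t\rho_0/\Tr\Psi_t\rho_0$, where the positive map $\Psi_t$ is a continuous function of a triple of paths $(v,a,Y)$. On the space of such triples define the continuous functions
\[
I:=\int_0^T\Tr(\Pi_R\Psi_t\varsigma)\,dt,\qquad I':=\frac{\Tr(\Pi_S\Psi_T\xi)}{\Tr\Psi_T\xi}.
\]

We claim that $I=0$ implies $I'=0$. If $I=0$, then $X_t:=\Psi_t\varsigma$ stays in $\mathcal{B}(\HH_S)$, and it is positive definite on $\HH_S$ by Lemma~\ref{Lem:Path}. By \textbf{A0}, $C$ maps $\HH_S$ and $\HH_T$ into themselves. Equation~\eqref{Eq:Path} then gives $\LL_{v(t)}(X_t)\in\mathcal{B}(\HH_S)$ for almost every $t$. The block $\Pi_R\LL_v(X_t)\Pi_R$ is a sum of positive terms, and its vanishing forces $\Pi_RL_{k,j}\Pi_S=0$ whenever $v_k(t)>0$. The off-diagonal block then reads $\Pi_RG_vX_t=0$. Hence $v(t)\in\Gamma$ almost everywhere. By~\eqref{Eq:Path} again, $\Psi_t$ preserves $\mathcal{B}(\HH_T)$, so $I'=0$.

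Now let $\varepsilon\to0$. The laws of the random triples are tight. On a compact set of triples, $\Tr\Psi_t\rho_0$ is bounded by some $M$, so $I\leq2M\int_0^T\rS(\rho(t))dt$. By~\eqref{Eq:Hyp}, $I\to0$ in probability. On a compact set, the claim shows that $I$ is bounded away from zero wherever $I'$ is. Thus $I'\to0$ in probability.

By It\^o's formula, $z_t:=\Tr\Psi_t\xi/\Tr\Psi_t\rho_0$ solves
\[
dz=z\,w\,\Tr\Big((C+C^*)\Big(\frac{\Psi_t\xi}{\Tr\Psi_t\xi}-\rho(t)\Big)\Big)dW,\qquad z_0=1 .
\]
The coefficient of $z\,dW$ is bounded, so $\mathbb{E}z_T=1$ and $\mathbb{E}z_T^2$ is bounded uniformly in $\varepsilon$. Therefore
\[
\mathbb{E}\,\rS(\rho(T))\geq\varepsilon\,\mathbb{E}\big(z_T(1-I')\big)=\varepsilon(1-o(1)).
\]
With~\eqref{Eq:Hyp} this gives $ce^{-\lambda T}\geq1$ for every $T$, a contradiction.

\emph{(b) implies (c).} Let $\mathfrak{P}$ be the set of finite products of maps $e^{t\LL_v}$ with $t>0$, $v\in\Gamma$ and $|v|=1$. Each $\Phi'\in\mathfrak{P}$ satisfies $\Phi'^*(\Pi_S)\geq\Pi_S$. Choose $\Phi\in\mathfrak{P}$ that minimizes $\dim\ker\Phi^*(\Pi_S)$. For every $\Phi'\in\mathfrak{P}$ we have $(\Phi'\Phi)^*(\Pi_S)\geq\Phi^*(\Pi_S)$, so these two operators have the same kernel. If the kernel contained $\psi\neq0$, the supports of all the $\Phi'\Phi(\psi\psi^*)$ would lie in $\HH_R$ and would span a trap. Hence $\Phi^*(\Pi_S)\geq\beta\Id$ for some $\beta>0$. Since $\Phi^*(\Pi_R)$ vanishes on $\HH_S$, it follows that $\Phi^*(\Pi_R)\leq(1-\beta)\Pi_R$.

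Thus $\dS(\Phi^j\rho)\to0$ for every state. The function $\dS$ is a norm on the quotient $\mathcal{B}(\HH)/\mathcal{B}(\HH_S)$, so the map induced there by $\Phi$ has spectral radius less than one. Repeating the control that defines $\Phi$ periodically therefore gives GES in mean. By the Lie product formula, we can replace this control on its $j$-th period by a finite switching sequence whose propagator stays within $\dS(\rho_0)e^{-j}$ of the original one throughout the period. Variation of constants in the quotient norm gives (c).

\emph{Complexity.} Linear programming finds the set $\mathcal{J}$ of indices $k$ such that $v_k>0$ for some $v\in\Gamma$, and \textbf{A0} means $\mathcal{J}\neq\emptyset$. The span of $\Gamma$ consists of the real vectors $v$ supported in $\mathcal{J}$ with $\Pi_RG_v\Pi_S=0$. Consider $C$, the $L_{k,j}$ with $k\in\mathcal{J}$, and the $G_v$ for $v$ in a basis of this span. By Theorem~\ref{Thm:TV}, (b) holds exactly when the smallest subspace that contains $\HH_S$ and is preserved by the adjoints of these matrices is $\HH$. This takes polynomially many rank computations.
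\hfill$\square$

\begin{remark}
\label{Rem:Inv}
If every generator leaves $\HH_S$ invariant, a trajectory that starts in a trap never leaves it, by~\eqref{Eq:Path}. Without traps, the periodic law in the proof gives GES in mean and makes $\rS(\rho(t))$ a supermartingale, so the maximal inequality and the Borel--Cantelli lemma give both almost sure notions. In this case all four stabilizability problems are equivalent to (b).
\end{remark}

\section{Encoding polynomials in two generators}
\label{Sec:Machine}
Fix $\nu,D\geq1$ and a rational $\delta\in(0,1]$, and let $p,q\in\mathbb{Z}[n_1,\dots,n_\nu]$ have degree at most $D$. We build a two-mode dissipative system, called the \emph{machine}, with two outflows, success and failure. For each $n\in\mathbb{Z}^\nu$, a periodic signal makes their ratio proportional to $q(n)^2/p(n)^2$. Conversely, the ratio under any control is bounded in terms of the values of $q/p$ at integer points. Throughout, $\tau:=\pi/2$.

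\subsection{Two gates and a periodic signal}
Let $\mon(n)$ be the vector of all monomials of degree at most $D$ in $n\in\mathbb{Z}^\nu$. These vectors span a coordinate space $\mathcal{V}_0$, and $\|\mon(0)\|=1$. Each of the $2\nu$ reflections $n_j\mapsto-n_j$ and $n_j\mapsto1-n_j$ acts on $\mon(n)$ by an integer matrix whose square is $\Id$. Call these matrices $T_2,\dots,T_b$, where $b:=2\nu+1$, and let $T_1:=\Id$.

Set $\Lambda:=4b$ and $\mathcal{V}:=\mathbb{C}^\Lambda\otimes\mathcal{V}_0$. We think of $\mathcal{V}$ as a row of $\Lambda$ cells. For $y\in\mathcal{V}_0$ and $j\leq b$, define
\[
A_1(e_{2j-1}\otimes y):=e_{2j}\otimes y,\qquad A_1(e_{2j}\otimes y):=e_{2j-1}\otimes T_jy .
\]
Extend $A_1$ to the other $2b$ cells by requiring it to commute with the mirror map $e_j\otimes y\mapsto e_{\Lambda+1-j}\otimes y$. Let $A_2$ exchange the cells $2j$ and $2j+1$ for $1\leq j<2b$, and fix the cells $1$ and $\Lambda$. It also commutes with the mirror map.

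We have $A_1^4=A_2^2=\Id$. Write $A_k=\sum_{l=0}^3\ii^lP_{k,l}$ in terms of spectral projections and put $B_k:=\sum_l\ii\,l\,P_{k,l}$. Then $B_k$ has entries in $\mathbb{Q}(\ii)$ and $e^{\tau B_k}=A_k$. Let $x_0:=e_1\otimes\mon(0)$, and let $\Theta:\mathcal{V}\to\mathcal{V}_0$ extract the content of the last cell. Since $B_2=\ii(\Id-A_2)$,
\begin{equation}
B_2x_0=0,\qquad\Theta B_2=0 .
\label{Eq:Ends}
\end{equation}

Fix $n\in\mathbb{Z}^\nu$. The involution $n'\mapsto n-n'$ is a product of the reflections above. Its matrix $T_{(n)}$ satisfies $T_{(n)}^2=\Id$ and $T_{(n)}\mon(0)=\mon(n)$. The letters $A_1,A_1^{-1},A_2$ can move the content of a cell to either neighbour without changing it. When crossing between the cells $2j-1$ and $2j$, $j\leq b$, the choice between $A_1$ and $A_1^{-1}$ decides whether $T_j$ is applied. Hence there is a word of some length $J$, with partial products $g_0=\Id,g_1,\dots,g_J$, such that
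\begin{equation}
g_J(e_1\otimes y)=e_\Lambda\otimes T_{(n)}y\quad\text{for all }y,
\label{Eq:Word}
\end{equation}
and such that the cell $c_j$ to which $g_j$ sends cell $1$ satisfies $|c_{j+1}-c_j|=1$ for all $j$ and $1<c_j<\Lambda$ for $0<j<J$.

\begin{definition}[Periodic signal $\sigma_n$]
To play $A_1$ or $A_1^{-1}$, hold mode $1$ for time $\tau$ or $3\tau$. To play $A_2$, hold mode $2$ for time $\tau$. One period of $\sigma_n$ consists of four steps: hold mode $2$ for time $2\tau$; play the word; hold mode $2$ for time $2\tau$; play the inverse letters in reverse order.
\end{definition}
The first letter is $A_1^{\pm1}$, so each period ends with mode $1$ held for at least time $\tau$. Let $g(t)$ be the propagator of $\dot x=(v_1B_1+v_2B_2)x$ under $\sigma_n$.

\begin{lemma}
\label{Lem:Word}
If mode $2$ is active at times $t'\leq t$, then $\Theta g(t)g(t')^{-1}x_0\in\{0,\mon(n)\}$. The value is $\mon(n)$ if $t'$ lies in the first step of a period and $t$ in the third.
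\end{lemma}
\emph{Proof.} While mode $2$ is active, $g(t)$ has the form $e^{sB_2}g_j$. By~\eqref{Eq:Ends}, the vector in question equals $\Theta g_jg_{j'}^{-1}x_0$ for some $j,j'$. The letters $A_1$ and $A_1^{-1}$ permute the cells by the same involution. By induction on $j$, the permutation induced by $g_j$ is the alternating product of $c_j-1$ of the two cell involutions, starting with that of $A_1$. The permutation induced by $g_jg_{j'}^{-1}$ is thus a product of $|c_j-c_{j'}|$ involutions, each of which moves a cell by at most one place. It can send $1$ to $\Lambda$ only if $\{j,j'\}=\{0,J\}$.

By~\eqref{Eq:Word}, $\Theta g_Jx_0=\mon(n)$. Mirror symmetry gives $g_J(e_\Lambda\otimes y)=e_1\otimes T_{(n)}y$, so also $\Theta g_J^{-1}x_0=T_{(n)}^{-1}\mon(0)=\mon(n)$.
\hfill$\square$

\subsection{Arbitrary controls}
The next lemma compares an arbitrary control with a word in the gates. The error is linear in the extent to which one mode is used while the gate of the other is incomplete.

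\begin{lemma}
\label{Lem:Shadow}
There is an integer $c_0\geq1$, depending only on $\nu$ and $D$, with the following property. Let $v_1,v_2\geq0$ be bounded and measurable, and let
\[
\dot x=(v_1B_1+v_2B_2)x,\quad x(t_0)=x_0,\qquad\dot s_k=v_k,\quad s_1(t_0)=0,\quad s_2(t_0)\in\mathbb{R}.
\]
Set $\ell(t):=\int_{t_0}^t(v_1+v_2)$ and $\mathsf{e}:=v_1|\sin2s_2|+v_2|\sin2s_1|$. Then for each $t\geq t_0$ there is $z\in\{0\}\cup\{\mon(n)\,|\,\|n\|_\infty\leq\ell(t)+1\}$ such that
\[
\|\Theta x(t)-z\|\leq c_0|\sin2s_1(t)|\,\|x(t)\|+c_0\mathcal{E}(t),
\]
where $\mathcal{E}(t):=\int_{t_0}^te^{c_0(\ell(t)-\ell(t'))}\,\mathsf{e}(t')\|x(t')\|\,dt'$.
\end{lemma}
\emph{Proof.} On the square $[-\tau/2,\tau/2]^2$, consider the Coons-type interpolation
\[
E(s_1,s_2):=\cos(2s_2)e^{-s_1B_1}+\cos(2s_1)e^{-s_2B_2}-\cos(2s_1)\cos(2s_2)\Id .
\]
It satisfies $E(s_1,0)=e^{-s_1B_1}$ and $E(0,s_2)=e^{-s_2B_2}$. By smoothness and~\eqref{Eq:Ends}, there is a constant $c$ with
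\begin{equation}
\begin{gathered}
\|\partial_1E+EB_1\|\leq c|\sin2s_2|,\qquad\|\partial_2E+EB_2\|\leq c|\sin2s_1|,\\
\|\Theta-\Theta E\|\leq c|\sin2s_1| .
\end{gathered}
\label{Eq:E1}
\end{equation}
Since $\cos\tau=0$, its values on opposite sides of the square are related by
\begin{equation}
E(-\tfrac\tau2,s_2)=A_1E(\tfrac\tau2,s_2),\qquad E(s_1,-\tfrac\tau2)=A_2E(s_1,\tfrac\tau2).
\label{Eq:E2}
\end{equation}
Let $\bar s_k\in[-\tau/2,\tau/2)$ be $s_k$ modulo $\tau$, and set $\tilde x:=E(\bar s_1,\bar s_2)x$. By~\eqref{Eq:Ends}, $\tilde x(t_0)=x_0$. Between jumps of the $\bar s_k$, \eqref{Eq:E1} gives $\|\dot{\tilde x}\|\leq c\,\mathsf{e}\|x\|$. At a jump of $\bar s_k$, \eqref{Eq:E2} shows that $\tilde x$ is multiplied by $A_k$. Simultaneous jumps are treated one after the other.

Let $\tilde z$ start at $x_0$, stay constant between jumps, and be multiplied by $A_k$ at each jump of $\bar s_k$. There are at most $2+(\ell(t)-\ell(t'))/\tau$ jumps in $(t',t]$. Hence $\|\tilde x(t)-\tilde z(t)\|\leq c_0\mathcal{E}(t)$ for a large enough $c_0\geq c$. The gate $A_1$ has been applied at most $\ell(t)+1$ times, and each reflection increases $\|n\|_\infty$ by at most one. So $\tilde z(t)=e_j\otimes\mon(n)$ for some $j$ and some $n$ with $\|n\|_\infty\leq\ell(t)+1$. Take $z=\Theta\tilde z(t)$ and use the last inequality in~\eqref{Eq:E1}.
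\hfill$\square$

\subsection{The dissipative machine}
The phases $s_1,s_2$ will be stored in two qubits, which we call clocks. Let $\Omega:=2(|1\rangle\langle0|-|0\rangle\langle1|)$, so that
\[
\phi(s):=e^{s\Omega}|0\rangle=\cos(2s)|0\rangle+\sin(2s)|1\rangle .
\]
The machine space is the sum of a ground, a loading, an alarm and a working sector:
\[
\KK:=\KK_g\oplus\KK_l\oplus\KK_a\oplus\KK_w=\mathbb{C}\oplus\mathbb{C}^2\oplus\mathbb{C}\oplus(\mathbb{C}^2\otimes\mathbb{C}^2\otimes\mathcal{V}).
\]
Let $\chi$ be one plus the sum of the absolute values of all coefficients of $p$ and $q$. Let $f_p,f_q$ be the linear functionals on $\mathcal{V}_0$ with $f_p\mon(n)=p(n)/\chi$ and $f_q\mon(n)=q(n)/\chi$. Their norms are at most one. Put $\gamma:=\delta/(1+8c_0^2)$, and define on $\KK_w$
\begin{align*}
M_1&:=\Omega\otimes\Id\otimes\Id+\Id\otimes\Id\otimes B_1, & M_2&:=\Id\otimes\Omega\otimes\Id+\Id\otimes\Id\otimes B_2,\\
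Z_1&:=\Id\otimes|1\rangle\langle1|\otimes\Id, & Z_2&:=|1\rangle\langle1|\otimes\Id\otimes\Id,\\
F_+&:=\gamma\,\Id\otimes\Id\otimes(f_q\Theta)^*f_q\Theta, & F_-&:=Z_2+\Id\otimes\Id\otimes(f_p\Theta)^*f_p\Theta,\\
Q_1&:=\kappa\Id-M_1-M_1^*-Z_1, & Q_2&:=\kappa\Id-M_2-M_2^*-Z_2-F_+-F_- .
\end{align*}
Here $\kappa$ is a fixed integer with $\kappa\geq2c_0+2$ and $\kappa\geq5+2\max_k\|M_k\|$, so that $Q_1,Q_2\geq\Id$.

On block-diagonal operators $X=(X_g,X_l,X_a,X_w)$, the two modes act as follows:
\begin{equation}
\begin{aligned}
\cA_1(X)_g&:=-X_g,\\
\cA_1(X)_l&:=-X_l+\big(X_g+\Tr X_l+X_a+\Tr(Q_1X_w)\big)|0\rangle\langle0|,\\
\cA_1(X)_a&:=-X_a+\Tr(Z_1X_w),\\
\cA_1(X)_w&:=M_1X_w+X_wM_1^*-\kappa X_w,\\[1mm]
\cA_2(X)_g&:=\Tr(Q_2X_w),\\
\cA_2(X)_l&:=[\Omega,X_l]-X_l,\\
\cA_2(X)_a&:=-X_a+\Tr(Z_2X_w),\\
\cA_2(X)_w&:=M_2X_w+X_wM_2^*-\kappa X_w+|0\rangle\langle0|\otimes X_l\otimes x_0x_0^* .
\end{aligned}
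\label{Eq:Machine}
\end{equation}
Each mode advances its own clock and gate, and feeds the alarm if the other clock is out of position. Mode $2$ also loads fresh population into the working sector, through the last term. We have $\Tr\cA_1(X)=0$ and $\Tr\cA_2(X)=-J_+(X)-J_-(X)$, where
\[
J_+(X):=\Tr(F_+X_w),\qquad J_-(X):=X_a+\Tr(F_-X_w)
\]
are the rates of \emph{success} and \emph{failure}.

Once each outflow is assigned a destination level, \eqref{Eq:Machine} comes from rational Lindblad generators. The Hamiltonian of mode $k$ is $\ii(M_k-M_k^*)/2$ on $\KK_w$, plus $\ii\Omega$ on $\KK_l$ if $k=2$. Loading has the noise operator $\varphi\mapsto|0\rangle\otimes\varphi\otimes x_0$. Every other transfer sends population to a basis vector $e$ at a rate $\Tr(FX)$, with $F\geq0$ supported in one sector. By $LDL^*$ factorization and the four-square theorem, we can compute vectors $\xi_j$ over $\mathbb{Q}(\ii)$ with $F=\sum_j\xi_j\xi_j^*$, and we use the noise operators $e\xi_j^*$. The operators $F$ leaving $\KK_w$ add up to $\kappa\Id-M_k-M_k^*$, as required. Each noise operator maps one sector into one sector. Hence the block-diagonal part of any state evolves on its own, according to~\eqref{Eq:Machine}.

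Let $\omega$ be the state $|0\rangle\langle0|$ of the loading sector. Since $Q_1\geq\Id$, we have $\cA_1(X)_l\geq-X_l+\Tr(X)|0\rangle\langle0|$ for $X\geq0$. Therefore mode $1$ resets the machine:
\begin{equation}
e^{t\cA_1}X\geq(1-e^{-t})\Tr(X)\,\omega,\qquad X\geq0 .
\label{Eq:Reset}
\end{equation}

\begin{lemma}
\label{Lem:Complete}
Let $X(t)$ evolve by~\eqref{Eq:Machine} under $\sigma_n$ from $X(0)=\omega$, with an arbitrary nonnegative source added to $X_g$. There is a function $h\geq0$, positive during the third step of the first period, such that whenever mode $2$ is active,
\[
J_+(X(t))=\gamma\,q(n)^2h(t),\qquad J_-(X(t))=p(n)^2h(t).
\]
\end{lemma}
\emph{Proof.} Let $s_k(t):=\int_0^tv_k$. Then $s_2\in\tau\mathbb{Z}$ in mode $1$ and $s_1\in\tau\mathbb{Z}$ in mode $2$. Since $\phi(s+\tau)=-\phi(s)$, the block $X_l(t)$ is always a multiple of $\phi(s_2)\phi(s_2)^*$. Consequently
\[
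X_w(t)=\int_0^tv_2(t')\,\Tr X_l(t')\,e^{-\kappa(t-t')}\,\psi_{t,t'}\psi_{t,t'}^*\,dt',
\]
where $\psi_{t,t'}:=\phi(s_1(t))\otimes\phi(s_2(t))\otimes g(t)g(t')^{-1}x_0$. In mode $k$ we thus have $Z_kX_w=0$, and so $X_a\equiv0$. The claim follows from Lemma~\ref{Lem:Word}, because $\Tr X_l(t')=e^{-t'}>0$ during the first step.
\hfill$\square$

\medskip
For $R\geq0$, let $\mu(R)$ be the least $\mu\geq1$ such that $|q(n)|\leq\mu|p(n)|$ for all $n\in\mathbb{Z}^\nu$ with $\|n\|_\infty\leq R$. Set $\mu(R)=\infty$ if there is none.

\begin{lemma}
\label{Lem:Sound}
Let $v_1,v_2\geq0$ be measurable with $v_1+v_2\leq1$. Let $(X_a,X_w)$ solve the alarm and working components of $\dot X=(v_1\cA_1+v_2\cA_2)X$ from zero initial data, with $X_l(t)$ replaced by any continuous path of real positive semidefinite matrices. Whenever $\mu(t+1)<\infty$,
\[
J_+(X(t))\leq\delta\,\mu(t+1)^2J_-(X(t)).
\]
\end{lemma}
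\emph{Proof.} A real positive semidefinite $2\times2$ matrix is a nonnegative combination of projections $\phi(s)\phi(s)^*$. By linearity and variation of constants, it suffices to treat the solution without loading that starts at a time $t_0\in[0,t]$ from $X_a=0$ and the projection $X_w$ on $|0\rangle\otimes\phi(s_2(t_0))\otimes x_0$. In the notation of Lemma~\ref{Lem:Shadow}, this solution is $X_w=e^{-\kappa\ell}\psi\psi^*$ with $\psi=\phi(s_1)\otimes\phi(s_2)\otimes x$, and
\[
X_a(t)=\int_{t_0}^te^{-(\ell(t)-\ell(t'))}e^{-\kappa\ell(t')}\big(v_1\sin^22s_2+v_2\sin^22s_1\big)\|x\|^2\,dt' .
\]
We have $\mathsf{e}^2\leq(v_1+v_2)(v_1\sin^22s_2+v_2\sin^22s_1)$. The Cauchy--Schwarz inequality and $\kappa\geq2c_0+2$ give
\[
e^{-\kappa\ell(t)}\mathcal{E}(t)^2\leq X_a(t)\int_{t_0}^te^{(2c_0+1-\kappa)(\ell(t)-\ell(t'))}\,d\ell(t')\leq X_a(t).
\]
Write $\mu=\mu(t+1)$. The vector $z$ of Lemma~\ref{Lem:Shadow} satisfies $|f_qz|\leq\mu|f_pz|$, because $\ell(t)\leq t$. Hence
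\begin{align*}
|f_q\Theta x|&\leq\mu\big(|f_p\Theta x|+2\|\Theta x-z\|\big)\\
&\leq\mu\big(|f_p\Theta x|+2c_0|\sin2s_1|\,\|x\|+2c_0\mathcal{E}\big).
\end{align*}
Squaring and applying Cauchy--Schwarz once more,
\begin{align*}
J_+=\gamma e^{-\kappa\ell}|f_q\Theta x|^2&\leq\gamma(1+8c_0^2)\mu^2\Big(e^{-\kappa\ell}\big(|f_p\Theta x|^2+\sin^2(2s_1)\|x\|^2\big)+X_a\Big)\\
&=\delta\mu^2J_- .
\end{align*}
\hfill$\square$

\section{Undecidability of stabilization}
\label{Sec:Undec}

\subsection{Subspaces and two generators}
Take $q=1$, and let $\HH_S$ and $\HH_R$ be two copies of $\KK$. In mode $k$, both copies evolve by $\cA_k$. Successes from either copy are sent to the ground level of $\HH_S$, and failures to the ground level of $\HH_R$. Let $\pi_g$ be the projection on $\KK_g$ and put $X:=X^S+X^R$. The drift of the block-diagonal part $(X^S,X^R)$ of the state is then
\begin{equation}
\begin{aligned}
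\dot X^S&=(v_1\cA_1+v_2\cA_2)X^S+v_2J_+(X)\,\pi_g,\\
\dot X^R&=(v_1\cA_1+v_2\cA_2)X^R+v_2J_-(X)\,\pi_g .
\end{aligned}
\label{Eq:Two}
\end{equation}
Call the alarm and working sectors \emph{busy} and the others \emph{idle}. The measurement operator $C$ is the projection on the busy sectors of both copies. We add $\mathcal{D}_C+\mathcal{D}_{\Pi_S}$ to both generators, which does not affect~\eqref{Eq:Two}. This defines a rational system $\Sigma(p)$ with two generators, in which $\LL_1$ leaves $\HH_S$ invariant. For fixed $\nu,D,\delta$ it is computable from $p$, and its dimension depends only on $\nu$ and $D$. We write $\omega^S,\omega^R$ for the two copies of $\omega$.

\begin{definition}[Switching law $\sigma_n^*$]
Given $\rho_0$, let $t_0$ be the least nonnegative multiple of $\tau$ with $e^{-t_0}\leq\dS(\rho_0)$. Hold mode $1$ until $t_0$, and then apply $\sigma_n$.
\end{definition}
This is an open-loop switching law with dwell time $\tau$.

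\begin{theorem}
\label{Thm:Main}
The system $\Sigma(p)$ has the following properties.
\begin{enumerate}
\item If $p(n)=0$ for some $n\in\mathbb{Z}^\nu$, then under $\sigma^*_n$ the target is GAS in mean, GAS almost surely and GES almost surely. Moreover, for every sufficiently small $\lambda>0$ there is $c$ such that
\begin{equation}
\dS(\hat\rho(t))\leq c\,\dS(\rho_0)^{1-\lambda}e^{-\lambda t}\qquad\text{for all }t\geq0\text{ and all }\rho_0 .
\label{Eq:Holder}
\end{equation}
\item If $p$ has no zero in $\mathbb{Z}^\nu$, then for $\rho_0=\omega^R$ and every admissible law,
\[
\mathbb{P}\big(\Tr(\Pi_S\rho(t))\leq\delta\ \text{ for all }t\geq0\big)=1 .
\]
\end{enumerate}
\end{theorem}
\emph{Proof.} \emph{Part 1.} Under an open-loop law, the block-diagonal part of $\hat\rho$ solves~\eqref{Eq:Two}. Let $t_*$ be the period of $\sigma_n$ and $\Phi$ the propagator of~\eqref{Eq:Two} over one period. Start $\sigma_n$ from $\omega^S$ or from $\omega^R$. In both cases Lemma~\ref{Lem:Complete} applies to $X=X^S+X^R$ and gives $v_2J_-(X)\equiv0$. The solution that starts from $\omega^S$ therefore never leaves $\HH_S$. The solution that starts from $\omega^R$ acquires a nonzero component $X^S$ during the first period, because $J_+(X)>0$ in the third step.

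Each period ends with mode $1$, so~\eqref{Eq:Reset} applies in each copy. It shows, first, that $\Phi\omega^S$ and $\Phi\omega^R$ both dominate a positive multiple of $\omega^S$. It shows, second, that $\Phi$ maps any block-diagonal state to one that dominates $1-e^{-\tau}$ times a convex combination of $\omega^S$ and $\omega^R$. Thus there is $\beta\in(0,1)$ with
\begin{equation}
\Phi^2(\varrho)\geq\beta\,\Tr(\varrho)\,\omega^S\qquad\text{for all block-diagonal }\varrho\geq0 .
\label{Eq:Doeblin}
\end{equation}

Let $\varepsilon:=\dS(\rho_0)$. Up to time $t_0$ we have $\rS(\hat\rho(t))=\rS(\rho_0)\leq\varepsilon$. By~\eqref{Eq:Reset}, the block-diagonal part at time $t_0$ is a multiple of $\omega^S$ plus a positive remainder of trace at most $\rS(\rho_0)+e^{-t_0}\leq2\varepsilon$. By~\eqref{Eq:Doeblin}, every two periods turn a fraction $\beta$ of the remainder into a multiple of $\omega^S$, which stays in $\HH_S$ from then on. Hence
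\[
\rS(\hat\rho(t))\leq2\varepsilon(1-\beta)^{\lfloor(t-t_0)/(2t_*)\rfloor},\qquad t\geq t_0 .
\]

It remains to bound the coherences between $\HH_S$ and $\HH_R$. Let $\mathcal{U}$ be conjugation by $\Pi_S-\Pi_R$. Then $\mathcal{D}_{\Pi_S}=(\mathcal{U}-\mathrm{id})/4$. The rest of each generator is a Lindblad generator that commutes with $\mathcal{U}$, since $\mathcal{U}$ fixes the Hamiltonians and changes each noise operator at most by a sign. The off-diagonal part $(\hat\rho-\mathcal{U}\hat\rho)/2$ therefore has trace norm at most $\varepsilon e^{-t/2}$. Altogether, for every small $\lambda>0$,
\[
\dS(\hat\rho(t))\leq c\,\varepsilon e^{-\lambda(t-t_0)},\qquad t\geq0 .
\]
Since $e^{t_0}\leq e^\tau/\varepsilon$, this proves~\eqref{Eq:Holder} and GAS in mean.

For the almost sure statements, set $r_t:=\rS(\rho(t))$. Its drift is bounded. Its diffusion coefficient is at most $2r_t$ in absolute value, because the projection $C$ commutes with $\Pi_R$. So the drift of $r_t^2$ is at most $c'r_t$ for a constant $c'$. Optional stopping and~\eqref{Eq:Holder} give, for all $s\geq0$ and $y>0$,
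\[
y^2\,\mathbb{P}\Big(\sup_{t\geq s}r_t>y\Big)\leq\mathbb{E}r_s^2+c'\int_s^\infty\mathbb{E}r_t\,dt\leq c''\varepsilon^{1-\lambda}e^{-\lambda s}.
\]
With~\eqref{Eq:Dist}, the case $s=0$ gives stability in probability. Taking $y=e^{-\lambda s/4}$ with $s\in\mathbb{N}$, the Borel--Cantelli lemma gives $\limsup_t\frac1t\log\dS(\rho(t))\leq-\lambda/8$ almost surely.

\emph{Part 2.} Now $|p(n)|\geq1=q(n)$ for all $n$, so $\mu\equiv1$. Fix an admissible law. In~\eqref{Eq:SME}, the noise term of an idle diagonal block is that block times $-2w\Tr(C\rho)\,dW$. For a busy block the factor is $2w(1-\Tr(C\rho))\,dW$. Let $z_{\rm idle}$ and $z_{\rm busy}$ be the stochastic exponentials of these two martingales, and divide each block by the corresponding one. The ratio $\zeta:=z_{\rm idle}/z_{\rm busy}$ is positive and continuous. By It\^o's formula, along almost every path the rescaled blocks solve the ordinary differential equations
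\begin{align*}
\dot X^S&=\cA^\zeta_tX^S+v_2\zeta^{-1}J_+(X)\,\pi_g,\\
\dot X^R&=\cA^\zeta_tX^R+v_2\zeta^{-1}J_-(X)\,\pi_g .
\end{align*}
Here $\cA_t^\zeta$ is $v_1\cA_1+v_2\cA_2$ with the loading term multiplied by $\zeta$, and the inflows from busy to idle sectors multiplied by $\zeta^{-1}$. Its flow preserves positivity.

The matrix $X_l$ is positive semidefinite. It is also real, because its equation and its initial value are real. Lemma~\ref{Lem:Sound}, applied with the path $\zeta X_l$, gives $J_+(X)\leq\delta J_-(X)$ at all times. Hence $\Delta:=\delta X^R-X^S$ satisfies
\[
\dot\Delta-\cA^\zeta_t\Delta\geq0,\qquad\Delta(0)=\delta\omega\geq0,
\]
and so $\Delta(t)\geq0$. The rescaling is the same in both copies, so the inequality also holds for the original blocks. Taking traces gives $\Tr(\Pi_S\rho(t))\leq\delta\,\Tr(\Pi_R\rho(t))\leq\delta$.
\hfill$\square$

\begin{corollary}
\label{Cor:Main}
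There is a dimension $N_0$ with the following property. Consider rational systems of dimension $N_0$ with two generators, the first of which leaves the target invariant. For each of the following requirements, it is undecidable whether a law meeting it exists:
\begin{itemize}
\item GAS in mean, almost sure GAS, or almost sure GES;
\item for a fixed $\theta\in(0,1)$, a bound $\dS(\hat\rho(t))\leq c\,\dS(\rho_0)^\theta e^{-\lambda t}$ with some $c,\lambda>0$;
\item for a fixed rational $\delta\in(0,1)$, reaching $\Tr(\Pi_S\rho(t))>\delta$ with positive probability from every initial state.
\end{itemize}
This holds for every class of admissible laws that contains the open-loop switching laws with dwell time $\pi/2$.
\end{corollary}
\emph{Proof.} Take $p=U(e,\cdot)$ from Theorem~\ref{Thm:DPRM}. The number of variables and the degree bound do not depend on $e$. By Theorem~\ref{Thm:Main}, $\Sigma(p)$ meets all the requirements with a law $\sigma_n^*$ if $\mathsf{W}_e\neq\emptyset$. If $\mathsf{W}_e=\emptyset$, it meets none of them with any admissible law.
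\hfill$\square$

\begin{remark}
The systems $\Sigma(p)$ satisfy \emph{\textbf{A0}}, so by Theorem~\ref{Thm:Mean} the restriction $\theta<1$ is sharp. By Remark~\ref{Rem:Inv}, the one generator that violates invariance cannot be dispensed with.
\end{remark}

\subsection{Pure states and three generators}
Let $\HH:=\mathbb{C}|+\rangle\oplus\mathbb{C}|-\rangle\oplus\KK$, with target $\HH_S:=\mathbb{C}|+\rangle$, and take $C=0$ and $\delta=1$. Modes $1$ and $2$ act on $\KK$ by~\eqref{Eq:Machine}, with successes sent to $|+\rangle$ and failures to $|-\rangle$. Both leave the target invariant. Mode $3$ has two noise operators, which send $|+\rangle$ and $|-\rangle$ to $\omega$ at unit rate. Let $\Sigma'_e$ be this system for
\[
q(n):=n_1,\qquad p(n):=1+n_1^2\,U(e,n)^2 .
\]
It is rational and computable from $e$, and its dimension $N_1$ does not depend on $e$.

\begin{theorem}
\label{Thm:Pure}
Consider rational systems of dimension $N_1$ with a pure target, $C=0$ and three generators, two of which leave the target invariant.
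\begin{enumerate}
\item Deciding whether the target can be made GAS, in mean or almost surely, is $\Pi^0_2$-hard. This holds both for admissible laws and for open-loop switching laws.
\item Let $\vartheta:\mathbb{N}\to\mathbb{Q}\cap(0,\frac12]$ be computable, non-increasing and convergent to zero. Then there is such a system that an open-loop switching law makes GAS, and an initial state from which every admissible law satisfies $\rS(\rho(t))\geq\vartheta(\lfloor t\rfloor)$ for all $t\geq0$, almost surely.
\end{enumerate}
\end{theorem}
\emph{Proof.} The ratio $|q(n)|/p(n)$ equals $n_1$ if $U(e,n)=0$, and is at most $\frac12$ otherwise. So it is unbounded if and only if the first projection of $\mathsf{W}_e$ is infinite. Moreover,
\begin{equation}
\mu(R)\leq\sup\big(\{1\}\cup\{n_1\,|\,(n_1,n_2)\in\mathsf{W}_e,\ n_2\leq R\}\big).
\label{Eq:Mu}
\end{equation}

We first prove a lower bound. Start $\Sigma'_e$ from $\omega$ under any admissible law. The populations $y_\pm$ of $|\pm\rangle$ obey
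\[
\dot y_\pm=v_2J_\pm(X)-v_3y_\pm,\qquad y_\pm(0)=0 .
\]
Mode $3$ affects the machine only through a real source in $X_l$, so Lemma~\ref{Lem:Sound} applies along each path. As $\mu$ is non-decreasing, $y_+(t)\leq\mu(t+1)^2y_-(t)$. Since $y_-\leq1-y_+=\rS(\rho)$,
\begin{equation}
\rS(\rho(t))\geq\big(1+\mu(t+1)^2\big)^{-1}.
\label{Eq:Lower}
\end{equation}
In particular, no law is stabilizing if $|q|/p$ is bounded.

Suppose now that $|q|/p$ is unbounded. Apply $\sigma_n$ from $\omega$. By Lemma~\ref{Lem:Complete}, a positive amount leaves $\KK$ during the first period. By~\eqref{Eq:Reset}, at least a fixed fraction of the remaining population leaves in each later period. The machine therefore empties, and Lemma~\ref{Lem:Complete} gives
\[
y_+(t)\to\frac{\gamma q(n)^2}{\gamma q(n)^2+p(n)^2},
\]
which is arbitrarily close to $1$ for suitable $n$. Precede $\sigma_n$ by a long interval of mode $1$ and use~\eqref{Eq:Reset}. For each $h>0$ we obtain a finite switching sequence $\mathsf{S}(h)$ in modes $1$ and $2$, of duration at least $\tau$, that delivers at least a fraction $1-h$ of any content of $\KK$ to the target.

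Given $\rho_0$, let $\varepsilon:=\rS(\rho_0)$ and $h_j:=\varepsilon/(j+1)$. In round $j=1,2,\dots$, hold mode $3$ for time $-\log(1-h_j)$ and then apply $\mathsf{S}(h_j)$. Mode $3$ multiplies $y_+$ by $1-h_j$ and leaves at least $h_j$ in the machine. The value $r_j$ of $\rS$ after round $j$ thus satisfies
\[
r_j\leq(1-h_j)r_{j-1}+h_j^2,\qquad r_0=\varepsilon .
\]
By induction $r_j\leq\varepsilon$. Also $r_j\to0$, because $h_j\to0$ and $\sum_jh_j=\infty$. During round $j$ we have $\rS\leq r_{j-1}+h_j\leq2\varepsilon$. The trajectory is deterministic, so by~\eqref{Eq:Dist} the target is GAS in both senses. Hence $\Sigma_e'$ is stabilizable if and only if the first projection of $\mathsf{W}_e$ is infinite, which proves part 1.

For part 2, choose $e$ with
\[
\mathsf{W}_e=\{(n_1,n_2)\,|\;n_2\geq1,\ (1+n_1^2)\,\vartheta(n_2-1)\leq1\}.
\]
Its first projection is $\mathbb{N}$, so $\Sigma'_e$ is stabilizable. If $(n_1,n_2)\in\mathsf{W}_e$ and $n_2\leq t+1$, then $(1+n_1^2)^{-1}\geq\vartheta(\lfloor t\rfloor)$. The claim follows from~\eqref{Eq:Mu}, \eqref{Eq:Lower} and $\vartheta\leq\frac12$.
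\hfill$\square$

\begin{remark}
By part 1, the stabilizable systems do not form a computably enumerable set. The descent assumption of~\cite{LGT} is a first-order sentence over the reals, and hence decidable. Replacing it by any computably enumerable family of decidable sufficient conditions, for instance conditions on polynomial Lyapunov functions of increasing degree, still misses some stabilizable systems.
\end{remark}

\section{Examples}
\label{Sec:Examples}
We illustrate Theorem~\ref{Thm:Mean} on two systems with $\HH=\mathbb{C}^4$.

\subsection{The spin-$\frac32$ system of~\cite{LGT}}
Here $\HH_S=\mathrm{span}\{e_1,e_2\}$ and $C$ is diagonal. Modes $1$ and $2$ have the Hamiltonians $\pm\ii(e_3e_1^*-e_1e_3^*)$, and mode $3$ has the noise operator $L=e_1e_1^*+e_2e_2^*+e_1e_3^*+e_3e_4^*$. No single generator leaves the target invariant, and~\cite{LGT} obtains GAS by modulated feedback. Theorem~\ref{Thm:TV} gives $\Gamma=\{v\geq0\,|\,v_1-v_2=v_3/2\}$, so a trap must be preserved by $L$. Since $Le_4=e_3$ and $Le_3=e_1$, there is none. Open-loop switching therefore achieves GES in mean.

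\subsection{A family with no stabilizing convex combination}
Let $\HH_S=\mathbb{C}e_4$ and $C=0$. For $k=1,2$, take $H_k=e_ke_3^*+e_3e_k^*$ and the noise operator $e_4e_3^*$. No $\LL_v$ is stabilizing, because the vector $v_2e_1-v_1e_2$ spans a stationary state. However, a trap must be orthogonal to $e_3$ and preserved by $H_1$ and $H_2$, which is impossible. So the criterion of Theorem~\ref{Thm:Mean} is strictly weaker than the usual assumption of a stabilizing convex combination.

\section{Conclusion}
When all generators leave the target invariant, switching stabilizability is a question of linear algebra. With one generator that does not, it can encode any Diophantine equation, and feedback and modulation do not remove the difficulty. Among the four global notions considered, only GES in mean remains decidable under \textbf{A0}.

The counterexamples have limitations. Their dimension is fixed but very large, they rely on exact data, and they use several noise operators per generator. Their measurements do not discriminate between the target and its complement. We do not know whether undecidability persists with a single noise operator per generator, when only the Hamiltonian is switched, or for pure targets with two generators.

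\appendix
\section{Instrumental Results}
We use the standard pathwise form of the filtering equation, which rests on the Doss--Sussmann transformation~\cite{Sus}. Fix $T>0$. A \emph{triple} $(v,a,Y)$ on $[0,T]$ consists of measurable functions $v\geq0$ and $a$ with $0\leq a\leq|v|\leq1$, and a continuous real function $Y$ with $Y(0)=0$. The pairs $(v,a)$ carry the weak-$*$ topology, in which they form a compact metrizable set, and $Y$ carries the uniform topology. Let $\mathcal{C}(X):=CX+XC^*$ and define
\begin{equation}
\Psi_t:=e^{Y(t)\mathcal{C}}\,\Xi_t,\qquad\dot\Xi_t=e^{-Y(t)\mathcal{C}}\Big(\LL_{v(t)}-\frac{a(t)}2\mathcal{C}^2\Big)e^{Y(t)\mathcal{C}}\,\Xi_t,\quad\Xi_0=\mathrm{id}.
\label{Eq:Path}
\end{equation}

\begin{lemma}
\label{Lem:Path}
The maps $\Psi_t$ depend continuously on the triple, uniformly in $t\in[0,T]$. They are positive and do not decrease the rank of positive operators. For a solution of~\eqref{Eq:SME}, set
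\[
a:=w^2,\qquad dY:=w\,dW+w^2\,\Tr(\mathcal{C}\rho)\,dt .
\]
Then $d\Psi=\LL_v\Psi\,dt+\mathcal{C}\Psi\,dY$ and $\rho(t)=\Psi_t\rho_0/\Tr\Psi_t\rho_0$. The laws of the triples obtained in this way, over all admissible laws and initial states, are tight.
\end{lemma}
\emph{Proof.} Along a convergent sequence of triples, the coefficients of the linear equation~\eqref{Eq:Path} are bounded and converge in the weak-$*$ sense. The solutions are uniformly Lipschitz, and any uniform limit solves the limiting integral equation. Uniqueness gives continuity.

We have $\mathcal{C}^2(X)=C^2X+2CXC^*+X(C^*)^2$ and $a\leq|v|$. So $\LL_v-\frac a2\mathcal{C}^2$ is the sum of a completely positive map and a map $X\mapsto GX+XG^*$. Conjugation by $e^{Y\mathcal{C}}:X\mapsto e^{YC}Xe^{YC^*}$ preserves this form. The Dyson expansion then gives $\Psi_tX\geq V_tXV_t^*$ for all $X\geq0$, with $V_t$ invertible. This proves positivity and the statement on ranks.

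The equation for $\Psi$ follows from It\^o's formula and $d\langle Y\rangle=a\,dt$. If $z$ solves $dz=z\,\Tr(\mathcal{C}\rho)\,dY$ with $z(0)=1$, then $z\rho$ solves the same linear equation as $\Psi\rho_0$, so the two coincide. Finally, $Y$ has uniformly bounded drift and diffusion coefficients, and tightness follows from Kolmogorov's criterion.
\hfill$\square$

\end{document}
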